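# A SHORT PROOF THAT k-DISTINCT, k-HOMOGENEOUS GRAMMARS ARE ACQUIRED FROM BRACKETED SENTENCES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Crespi-Reghizzi (1) gave an algorithm which constructs a context-free grammar from bracketed sentences. His main result, Theorem 5, is that for known $k$ the algorithm identifies every k-distinct and k-homogeneous (k-d.h.) grammar in the limit, from positive data alone. His proof rests on four facts:

(i) each hypothesis of the algorithm generates the sample;
(ii) each hypothesis is k-d.h.;
(iii) no k-d.h. grammar for the sample generates a smaller language;
(iv) over a fixed alphabet there are, up to renaming, finitely many k-d.h. grammars with right parts of bounded length.

The proof given here needs none of these as a preliminary. It rests on one equation, $A=f(x)$, which holds for every production $A\to x$ of the source, where $f$ is the rule by which the algorithm names its nonterminals. Because of this equation the algorithm is a parser for the unknown grammar, and it copies the productions of each derivation that it meets.

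One point of the definition needs care. As printed, (1) exempts the start symbol from homogeneity. This is harmless when that symbol merely lists the axioms, as it does in every grammar the algorithm constructs. Without some such convention the theorem is false, as an example in Section 3 shows. We therefore work with a set of axioms and exempt no nonterminal. Nothing is lost: by Theorem 2, every source on which the algorithm succeeds is strongly equivalent to one covered by our Theorem 1.

A grammar is thus a quadruple $G=(V_N,V_T,P,I)$ of finite sets, where $I\subseteq V_N$ is the set of axioms. No right part is empty or a single nonterminal. The parenthesis grammar $[G]$ has a production $A\to[x]$ for each $A\to x$ in $P$, the brackets being two new terminals. The *sentences* of $G$ are the terminal strings derived in $[G]$ from an axiom. They form the set $L([G])$, which we assume nonempty. Two grammars are *strongly equivalent* if they have the same sentences.

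An *information sequence* for $G$ is a list $s_1,s_2,\ldots$ of all its sentences, with repetitions allowed. Let $G_t$ be the hypothesis formed from $s_1,\ldots,s_t$. Following Gold (2), we say that $G$ is *identified in the limit* if every information sequence admits a time $t'$ such that

1\) $G_t=G_{t'}$ for all $t\ge t'$;

2\) $L([G_{t'}])=L([G])$.

The closest earlier argument is the proof of Lemma 4 in (1). It asserts, without justification, that every k-d.h. grammar for the sample needs the constructed productions. Our equation justifies that assertion, and applying it to the source itself removes the rest of the apparatus. I know of no later proof of the theorem.

Two other ideas are borrowed. Parenthesis grammars with several axioms, in which a right part determines its left part, are due to McNaughton (3). Our closing step, in which a union of observed features exhausts a finite grammar, is familiar from García and Vidal (4) and was put in general form by Heinz (5).

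For comparison, the short proof for strictly k-testable string languages in (6) goes through analogues of (i), (iii) and (iv). Sakakibara (7) and Fernau (8) obtain identification from structured examples with different algorithms, which merge states. No result of these papers, or of (1), is assumed below.

## 2. PROFILES AND THE CLASS OF SOURCE GRAMMARS

Fix $k\ge1$. Let $\mathrm{first}(y)$ and $\mathrm{last}(y)$ be the first and the last $k$ symbols of a string $y$. Both are $y$ itself if $y$ is shorter than $k$; the padding used in (1) carries the same information. The *profile* of a set $Y$ of strings is the pair of sets

$$\mathrm{pr}(Y)=\langle\,\mathrm{first}(Y)\;;\;\mathrm{last}(Y)\,\rangle .$$

Let $T(x)$ be the set of terminal strings derived from $x$ in $[G]$. Let $U(A)$ be the union of the sets $T(x)$ over all productions $A\to x$, so that $T(A)=[\,U(A)\,]$. The k-profiles of a right part and of a nonterminal are

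$$p_k(x)=\mathrm{pr}(T(x)),\qquad P_k(A)=\mathrm{pr}(U(A)).$$

**Definition** - $G$ is *k-distinct* if different nonterminals have different profiles $P_k$. It is *k-homogeneous* if $p_k(x)=p_k(y)$ whenever $A\to x$ and $A\to y$ are productions.

Since $P_k(A)$ is the componentwise union of the profiles of the alternatives of $A$, homogeneity says that $P_k(A)=p_k(x)$ for every production $A\to x$.

A start symbol $S$ in the notation of (1) is translated as follows. If $S$ has only productions $S\to A$ and occurs in no right part, delete it and take these $A$ as the axioms. If $S$ is an ordinary nonterminal, homogeneous like the others, take $I=\{S\}$.

The algorithm has to compute profiles without knowing the grammar. Let $z$ be a string of terminals and profiles, each profile counting as one symbol. Form the set $z_L$ by substituting $[L]$ for each symbol $\langle L;R\rangle$ of $z$, and the set $z_R$ by substituting $[R]$. Put

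$$f(z)=\langle\,\mathrm{first}(z_L)\;;\;\mathrm{last}(z_R)\,\rangle .$$

Cutting a substring down to its first $k$ symbols does not change the first $k$ symbols of the whole string, and symmetrically for the last $k$. Hence, for terminal strings $x_i$ and arbitrary sets of strings $Y_i$,

3\) $\mathrm{pr}\big(x_0[Y_1]x_1\cdots[Y_n]x_n\big)=f\big(x_0\,\mathrm{pr}(Y_1)\,x_1\cdots\mathrm{pr}(Y_n)\,x_n\big)$.

Taking $Y_i=U(A_i)$ gives, in any grammar,

4\) $p_k(x_0A_1x_1\cdots A_nx_n)=f\big(x_0\,P_k(A_1)\,x_1\cdots P_k(A_n)\,x_n\big)$.

So $f$ is $p_k$ evaluated on a string whose nonterminals are given by their profiles. This is the operation that the algorithm of (1) performs on its stack.

## 3. THE ACQUISITION ALGORITHM AND ITS CONVERGENCE

With the stack left implicit, the algorithm of order $k$ treats a sentence $s$ as follows.

```
while s contains the symbol "]" do
begin
   let [z] be the segment of s which ends at the first "]"
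      and begins at the nearest "[" before it;
   create the production f(z) → z;
   replace the segment by the single symbol f(z)
end;
make the remaining symbol an axiom
```

The hypothesis $G_t$ collects the productions and axioms obtained from $s_1,\ldots,s_t$.

**Example**

Grammar G3 of (1) has axiom $S$ and productions $S\to aH\mid aK$, $H\to a$, $K\to Sa$. For $k=1$ the profiles of $H$, $S$, $K$ are `<a;a>`, `<a;]>`, `<[;a>`. Writing these letters for their profiles, we obtain the following run, which recovers the whole grammar.

| Current string | Created |
|---|---|
| `[a[[a[a]]a]]` | $H\to a$ |
| `[a[[aH]a]]` | $S\to aH$ |
| `[a[Sa]]` | $K\to Sa$ |
| `[aK]` | $S\to aK$ |
| `S` | axiom $S$ |

We now prove Theorem 5 of (1), together with a description of every hypothesis.

**Theorem 1** - Let $G$ be k-d.h. in the sense of Section 2. Then the algorithm of order $k$ identifies $G$ in the limit. Moreover, when the nonterminals of $G$ are named by their profiles, $G_t$ consists of exactly those productions and axioms of $G$ which are used in deriving $s_1,\ldots,s_t$.

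**Proof** - Rename each nonterminal $A$ as $P_k(A)$; by distinctness no two are merged. By homogeneity and identity 4), every production $A\to x$ now satisfies

5\) $A=P_k(A)=p_k(x)=f(x)$.

Take a derivation tree of a sentence in $[G]$. Consider the node, with production $A\to[x]$, which contributes the first "]" of the frontier. All its children are leaves, since an expanded child would contribute an earlier "]". Hence $[x]$ is the segment chosen by the algorithm. By equation 5), the algorithm creates $A\to x$ and replaces $[x]$ by $A$. The new string is the frontier of the tree with those children deleted, and the same reasoning applies to that smaller tree. So the algorithm creates exactly the productions of the tree and makes its root an axiom. This proves the second assertion.

The grammars $G_t$ are therefore increasing parts of the finite grammar $G$, and they are constant from some time $t'$ on. The grammar $G_{t'}$ contains a derivation of every $s_i$, so it generates all of $L([G])$. Being a part of $G$, it generates nothing else. ∎

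The minimality property (iii) is now a consequence. If a k-d.h. grammar $G'$ generates $s_1,\ldots,s_t$, these sentences begin an information sequence for $G'$. Thus $G_t$ is a part of $G'$ up to renaming, and $L([G_t])\subseteq L([G'])$.

It remains to justify our treatment of the start symbol. Nothing below is needed for Theorem 1.

**Example**

Consider this variant of grammar G2 of (1), with start symbol $S$:

$$S\to Ha\mid a,\qquad H\to Sa .$$

It is k-distinct for every $k$, because the string $a$ belongs to the left component of $P_k(S)$ and not to that of $P_k(H)$. There are no renaming productions, and $H$ has only one alternative. If $S$ is exempt from homogeneity, the grammar therefore counts as k-d.h. for every $k$.

Put $w_1=a$ and $w_{n+1}=[w_n]a$. The sentences are the strings $[w_n]$ with $n$ odd. All the $w_n$ with $n>k$ have the same first and last $k$ symbols, and hence one profile $Q$. By identity 3), the algorithm reduces each substring $[w_j]$ to $\mathrm{pr}(\{w_j\})$.

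Given $[w_n]$ with $n$ odd and $n\ge k+2$, the algorithm thus reduces both $[w_{n-1}]$ and $[w_n]$ to $Q$, and makes $Q$ an axiom. From then on every hypothesis generates the non-sentence $[w_{n-1}]$. Identification fails at every order $k$.

The next theorem shows that our convention excludes no language on which the algorithm succeeds. It also applies to sources with renaming productions: these receive no brackets in (1), so their usual elimination preserves the sentences.

**Theorem 2** - The algorithm of order $k$ identifies a grammar $G$ in the limit if and only if $G$ is strongly equivalent to a grammar which is k-d.h. in the sense of Section 2.

**Proof** - The algorithm sees only sentences, so sufficiency follows from Theorem 1. For necessity it is enough, by condition 2), to show that every $G_t$ is k-d.h. Let $T$, $U$, $p_k$ and $P_k$ refer to $G_t$.

We claim that $\mathrm{pr}(\{w\})=A$ for every $w$ in $U(A)$, and argue by induction on the length of $w$. There is a production $A\to z$, with $z=x_0A_1x_1\cdots A_nx_n$ and $n\ge0$, such that $w=x_0[w_1]x_1\cdots[w_n]x_n$ and each $w_i$ is in $U(A_i)$. The induction hypothesis and identity 3) give $\mathrm{pr}(\{w\})=f(z)$, and $f(z)=A$ by construction.

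For each production $A\to z$ the set $T(z)$ is nonempty, since it contains the piece of a sample sentence which the algorithm had reduced to $z$. The claim gives $p_k(z)=A$, so $G_t$ is k-homogeneous. Every nonterminal of $G_t$ has a production, so $P_k(A)=A$, and $G_t$ is k-distinct. ∎

## 4. CONCLUSION

The proof of Theorem 1 uses each hypothesis once. Distinctness allows profiles to serve as names, and homogeneity makes the name of a left part computable from the right part. Convergence then follows from the finiteness of the source grammar, with no comparison or counting of rival grammars.

The argument also gives more than strong equivalence. For a k-d.h. source, the limit is the source itself, renamed and stripped of its useless productions and axioms, and the hypothesis changes at most $|P|+|I|$ times.
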